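# CONVEX PROGRAMS THAT ARE WELL-POSED FOR EVERY RIGHT-HAND SIDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a continuous linear operator from a Banach space $X$ onto a separable Banach space $Y$, and give the proper, lower semicontinuous, convex functions on $X$ the epi-distance topology. We determine when most such functions $f$, in the sense of Baire category, make the program $\min\{f(x):Tx=y\}$ well-posed for all $y\in Y$ at once. This happens exactly when $\ker T$ is reflexive or $Y$ has an equivalent nearly uniformly dentable norm. Uniformly convex spaces and $l_1$ have such norms, while $c_0$, $L_1$ and some reflexive spaces do not. In the remaining cases, most $f$ leave the program without a solution for a dense set of $y$. For the same operators $T$, most $f$ make $f+g\circ T$ well-posed for every proper, lower semicontinuous, convex $g$ if and only if $X$ is reflexive or $Y$ has an equivalent nearly uniformly convex norm. We also identify the closed subspaces of a separable Banach space that are Chebyshev for most equivalent norms.

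*2020 Mathematics Subject Classification.* Primary 49K40, 46B20; Secondary 90C25, 46B03, 41A65.

*Key words and phrases.* Convex program, well-posedness, epi-distance topology, Baire category, nearly uniformly convex space, dentability, Chebyshev subspace.

## 1. Introduction

A minimization problem is *well-posed* if it has exactly one solution and every minimizing sequence converges to it. In a nonreflexive Banach space $X$, even a continuous coercive convex function may have no minimizer. Beer and Lucchetti [1, Theorem 4.5] showed that such behavior is exceptional: when the space $\Gamma(X)$ of proper, lower semicontinuous, convex functions carries the epi-distance topology, most of its members are well-posed.

An objective function, however, is seldom minimized only once. In moment problems, control and best approximation it is fixed in advance, and the data enter through the constraints. One then faces a family of programs

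$$P(f,y):\qquad \text{minimize } f(x)\quad\text{subject to } Tx=y,$$

where $T$ is a continuous linear operator from $X$ onto a Banach space $Y$. Does a typical $f$ make all of these programs well-posed?

Earlier genericity results stop short of this question. The Kuratowski–Ulam theorem, as used in [1, Corollary 5.5], gives conclusions for most values of a parameter. Topalova and Zlateva [13] likewise obtain one perturbation that works on a dense $G_\delta$ set of parameters. In the work of Ioffe, Lucchetti and Revalski on convex programs [7], the constraints are perturbed together with the objective. The parametric variational principles of Georgiev [5] and of Deville and Procházka [3] do reach every value of the parameter. But there the perturbation varies with the parameter, and it need not be convex in it, so one does not obtain a single convex objective.

We answer the question for arbitrary $X$ and separable $Y$. If $\ker T$ is reflexive, the answer is affirmative and easy. Otherwise it depends only on the isomorphism class of $Y$. We call a norm *nearly uniformly dentable* if each unit vector lies uniformly deep in a slice of the unit ball that has small measure of noncompactness. If $Y$ has an equivalent norm of this kind, then for most $f$ every program $P(f,y)$ is well-posed. If it does not, and $\ker T$ is not reflexive, then for most $f$ the unsolvable right-hand sides are dense (Theorem 4.6). The theorem of Beer and Lucchetti is the case $Y=\{0\}$. Data in $l_2$ or $l_1$ fall on the good side of this dichotomy. Data in $c_0$, $L_1$, $C[0,1]$, and even in certain reflexive spaces, fall on the bad side.

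Still with $T$ onto and $Y$ separable, we then allow all convex constraints and penalties on $Tx$. Most $f$ make $f+g\circ T$ well-posed for every $g\in\Gamma(Y)$ exactly when $X$ is reflexive or $Y$ is isomorphic to a nearly uniformly convex space in the sense of Huff [6] (Theorem 4.7). Finally, the criterion of Theorem 4.6, applied to the quotient map, decides whether a closed subspace of a separable Banach space is Chebyshev for most equivalent norms or fails to be proximinal for most of them (Theorem 5.3).

The geometry of $Y$ enters through averaging. If the value function is almost affine along a representation of $y$ as an average of other data, then the corresponding average of approximate solutions approximately solves $P(f,y)$. Near uniform dentability lets us confine such representations to small neighborhoods of finite sets. When no equivalent norm has this property, the representations can be used to restore a nonconvergent minimizing sequence after each small perturbation of $f$.

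## 2. Preliminaries

All spaces are real. Throughout, $X$ and $Y$ are Banach spaces with closed unit balls $U$ and $V$, *the space $Y$ is separable*, and $T:X\to Y$ is a continuous linear *surjection* with kernel $N$. We fix $L\ge \max\{1,\|T\|\}$ such that each $y\in Y$ has a preimage of norm at most $L\|y\|$. A property holds for *most* points of a space if it fails only on a set of first category.

We give $X\times R$ the box norm. For subsets $B,C$ of this space, $\operatorname{haus}_\rho(B,C)$ is the infimum of the $\delta>0$ such that each point of norm at most $\rho$ in either set is within $\delta$ of the other set. The *epi-distance topology* $\tau_{aw}$ on $\Gamma(X)$ is completely metrizable [1, Lemma 3.5], and $f_n\to f$ in it exactly when $\operatorname{haus}_\rho(\operatorname{epi}f_n,\operatorname{epi}f)\to0$ for all $\rho$.

For $f\in\Gamma(X)$, $y\in Y$ and $\eta\geq0$, put

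$$v_f(y)=\inf\{f(x):Tx=y\},\qquad S_f(y,\eta)=\{x:Tx=y,\ f(x)\le v_f(y)+\eta\}.$$

Let $\Gamma_0(X)$ consist of the convex functions $f:X\to R$ that are bounded on bounded sets and tend to $\infty$ as $\|x\|\to\infty$. Such functions are Lipschitz on bounded sets. If $f\in\Gamma_0(X)$, then $v_f\in\Gamma_0(Y)$, and the sets $S_f(y,\eta)$ are uniformly bounded when $y$ and $\eta$ are bounded.

By a *measure* we always mean a finitely supported probability measure. The barycenter of $\mu$ is $b(\mu)$, and the *Jensen gap* of a convex function $H$ is

$$J(H,\mu)=\int H\,d\mu-H(b(\mu))\ \geq\ 0 .$$

It is additive in $H$. We write $J(H;x,x')$ when $\mu$ is the average of the point masses at $x$ and $x'$. For a norm $p$, expanding the square and using $\int p\,d\mu\ge p(b(\mu))$ gives

$$\int \big(p(u)-p(b(\mu))\big)^2\,d\mu(u)\le J(p^2,\mu). \tag{2.1}$$

The norm $p$ is *locally uniformly rotund* (LUR) if $J(p^2;x_n,x)\to0$ implies $x_n\to x$.

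A sequence is *$\varepsilon$-separated* if its mutual distances are at least $\varepsilon$. The norm of $Y$ is *nearly uniformly convex* (NUC) if for each $\varepsilon>0$ there is $\delta\in(0,1)$ such that the convex hull of every $\varepsilon$-separated sequence in $V$ meets $(1-\delta)V$. Spaces with such a norm are reflexive [6].

**Definition.** The norm of $Y$ is *nearly uniformly dentable* (NUD) if for each $\varepsilon>0$ there is $\delta(\varepsilon)\in(0,1]$ such that every unit vector $y$ admits a finite set $F=F(y,\varepsilon)\subset Y$ with

$$d\big(y,\operatorname{conv}(V\setminus(F+\varepsilon V))\big)\ge\delta(\varepsilon).$$

The distance to the empty set is taken to be $\infty$. Requiring $F=\{y\}$ would give uniform convexity. The use of slices in uniform renorming is developed in [11]. Weak\* slices of small measure of noncompactness are studied in [12], in connection with the Szlenk index.

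We use four known results.

**(K1)** [1, Lemma 3.4] Let $B,C$ be nonempty closed convex sets with $\operatorname{haus}_\rho(B,C)<\delta$. If a closed ball of radius $2\delta$ lies in $B$ and in the ball of radius $\rho$ about the origin, then its center lies in $C$.

**(K2)** (James [8]) If a closed bounded convex set is not weakly compact, then some continuous linear functional does not attain its supremum on it. The unit ball of a nonreflexive space contains a sequence $\langle s_i\rangle$ such that, for every $j$, the distance between $\operatorname{conv}\{s_i:i\le j\}$ and $\operatorname{conv}\{s_i:i>j\}$ is at least $1/2$.

**(K3)** (Troyanski; see [2, Chapter VII]) Every weakly compactly generated Banach space, and in particular every separable one, has an equivalent LUR norm.

**(K4)** [9, Theorem 8.33] In the *Banach–Mazur game* on a topological space, two players alternately choose nonempty open sets $W_1\supset W_1'\supset W_2\supset W_2'\supset\cdots$. If the second player has a strategy that forces $\bigcap W_k'\subset E$, then the complement of $E$ is of first category.

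## 3. Some tool theorems on approximate solutions and barycenters

The first three lemmas are of a familiar kind, and we include their short proofs.

**Lemma 3.1.** (a) *If $f\in\Gamma(X)$ is bounded on bounded sets, then $f=\tau_{aw}\text{-}\lim f_n$ if and only if $f_n\to f$ uniformly on bounded sets.*

(b) *Most $f\in\Gamma(X)$ belong to $\Gamma_0(X)$ and satisfy $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.*

*Proof.* (a) Sufficiency is clear. For necessity, fix $R>0$, a Lipschitz constant $k\ge1$ for $f$ on $(R+1)U$, and $\delta\in(0,1/2)$. For $x\in RU$, the ball of radius $2\delta$ about $(x,f(x)+4k\delta)$ lies in $\operatorname{epi}f$, and the ball of radius $\delta$ about $(x,f(x)-4k\delta)$ misses $\operatorname{epi}f$. All these balls lie in one ball about the origin, of radius $\rho$ say. If $\operatorname{haus}_\rho(\operatorname{epi}f_n,\operatorname{epi}f)<\delta$, the first center is in $\operatorname{epi}f_n$ by (K1), and the second is not. Thus $|f_n-f|\le4k\delta$ on $RU$.

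(b) By (K1), for each $m$ the functions that are bounded above on $rU$ for some $r>m$ form an open set. Hence the functions bounded on bounded sets form a $G_\delta$ set $\mathscr B$.

To see that $\mathscr B$ is dense, take $f\in\Gamma(X)$ and $c>0$ with $f\ge-c(1+\|\cdot\|)$. For $n>c$, the function $f_n(x)=\inf_u\{f(u)+n\|x-u\|\}$ is a Lipschitz convex minorant of $f$. Let $(x,\alpha)\in\operatorname{epi}f_n$ have norm at most $\rho$, and choose $u$ with $f(u)+n\|x-u\|<\alpha+1/n$. Then $(u,\alpha+1/n)\in\operatorname{epi}f$ and $(n-c)\|x-u\|\le(1+c)(1+\rho)$. So $f_n\to f$.

Finally, the set of $f\in\mathscr B$ with $\inf_{\|x\|=R}f(x)>f(0)+mR$ for some $R>0$ is open in $\mathscr B$ by (a). It is dense, since it contains $f+\varepsilon\|\cdot\|^2$ for all $f\in\mathscr B$ and $\varepsilon>0$. By convexity, a function in all of these sets has the stated growth. □

Consequently, to prove a statement for most $f\in\Gamma(X)$, it suffices to prove it for most $f\in\Gamma_0(X)$ in the topology of uniform convergence on bounded sets.

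**Lemma 3.2.** *Let $f\in\Gamma_0(X)$ and $R,\eta>0$. There are a neighborhood $W$ of $f$ in $\Gamma(X)$ and $r>0$ such that*

$$S_g(y',\eta/2)\subset S_f(y,\eta)+L\|y-y'\|U$$

*whenever $g\in W$, $y,y'\in RV$ and $\|y-y'\|\le r$.*

*Proof.* Choose $R'>LR$ with $\inf_{\|x\|=R'}f(x)>\sup_{LRU}f+\eta$. Let $W$ consist of the $g$ with $|g-f|\le\eta/8$ on $R'U$. For $g\in W$ we have $g>\sup_{LRU}g+3\eta/4$ on the sphere of radius $R'$, and by convexity also outside it. So $S_g(y',\eta/2)\subset R'U$ for $y'\in RV$. This applies to $f$ as well, whence $|v_g-v_f|\le\eta/8$ on $RV$. Thus each $x'\in S_g(y',\eta/2)$ satisfies $f(x')\le v_f(y')+3\eta/4$.

Add to $x'$ a preimage of $y-y'$ of norm at most $L\|y-y'\|$. Since $f$ and $v_f$ are Lipschitz on bounded sets, the new point is in $S_f(y,\eta)$ if $r$ is small enough. □

In particular, suppose that $f\in\Gamma_0(X)$ and that $P(f,y)$ is well-posed with solution $x$. Then the problem is stable in the sense of [1, Theorem 4.1], with respect to both objective and data:

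$$f_n\to f,\quad y_n\to y,\quad \eta_n\to0,\quad x_n\in S_{f_n}(y_n,\eta_n)\quad\Longrightarrow\quad x_n\to x. \tag{3.1}$$

The next argument is due, for norms, to Fabian, Zajíček and Zizler [4].

**Lemma 3.3.** *Let $q\ge0$ be a convex function on $X$ that is bounded on bounded sets. For most $f\in\Gamma_0(X)$, any bounded sequences with $J(f;x_n,x_n')\to0$ satisfy $J(q;x_n,x_n')\to0$.*

*Proof.* Let $\mathscr O_k$ be the set of $f$ such that $\sup_{kU}|f-g-\gamma q|<\gamma/k$ for some $g\in\Gamma_0(X)$ and $\gamma>0$. It is open and dense. For such $f$ and for $x,x'\in kU$ we have $J(q;x,x')\le J(f;x,x')/\gamma+2/k$. So every $f\in\bigcap\mathscr O_k$ has the stated property. □

Both halves of the main theorem use the following construction. It forces approximate solutions to be close to averages of prescribed points. Call a convex function $\varphi:X\to R$ *conical* if, for some $\kappa\ge0$, it is $\kappa$-Lipschitz and $\varphi-\kappa\|\cdot\|$ is bounded.

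**Lemma 3.4.** *Let $D\subset Y$ be a closed ball, let $H:D\to R$ be convex and $k$-Lipschitz, and let $A\subset X$ be a bounded set such that $T(A)$ is a dense subset of $D$. Put*

$$\varphi(x)=\inf\Big\{\int H\circ T\,d\lambda+(1+kL)\|x-b(\lambda)\| :\ \lambda \text{ a measure on } A\Big\}.$$

*Then $\varphi$ is conical, and $\varphi\geq H\circ T$ on $T^{-1}(D)$ with equality on $A$.*

*Suppose further that $g\in\Gamma_0(X)$, $t>0$, $w:Y\to R$ is continuous, and $g\ge w\circ T+t\varphi$ with equality on $A$. Then for $\zeta>0$, $y\in D$ and $x\in S_g(y,t\zeta/2)$ there is a measure $\lambda$ on $A$ with*

$$\|x-b(\lambda)\|<\zeta\qquad\text{and}\qquad J(H\circ T,\lambda)<\zeta .$$

*Proof.* The expression in braces is jointly convex in $(x,\lambda)$, so $\varphi$ is convex. It is conical with $\kappa=1+kL$, because $A$ and $H$ are bounded. If $Tx\in D$, that expression is at least

$$H(Tx)+J(H\circ T,\lambda)+\|x-b(\lambda)\|. \tag{3.2}$$

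Hence $\varphi\ge H\circ T$ on $T^{-1}(D)$, and point masses give equality on $A$.

It follows that $v_g\ge w+tH$ on $D$, with equality on $T(A)$ and so, by continuity, on $D$. A point $x\in S_g(y,t\zeta/2)$ therefore satisfies $\varphi(x)\le H(y)+\zeta/2$, and (3.2) supplies $\lambda$. □

We turn to the geometry of $Y$.

**Lemma 3.5.** (a) *If the norm of $Y$ is NUD, then a weak limit of a $3\varepsilon$-separated sequence in $V$ has norm at most $1-\delta(\varepsilon)$.*

(b) *The norm of $Y$ is NUC if and only if it is NUD and $Y$ is reflexive.*

*Proof.* (a) If $F$ is finite, then $F+\varepsilon V$ contains only finitely many terms of the sequence. So the limit $y$ is in the closure of $\operatorname{conv}(V\setminus(F+\varepsilon V))$. If $y\ne0$, apply the definition to $y/\|y\|$.

(b) Sufficiency follows from (a), weak sequential compactness and Mazur's theorem. Conversely, let $\delta$ correspond to $\varepsilon$ in the definition of NUC, and let $y^*$ be a norm one functional with $y^*(y)=1=\|y\|$. The slice $\{u\in V:y^*(u)>1-\delta\}$ is convex and misses $(1-\delta)V$, so it contains no $\varepsilon$-separated sequence. It therefore lies in $F+\varepsilon V$ for a finite $F$, and $y^*\le1-\delta$ on $\operatorname{conv}(V\setminus(F+\varepsilon V))$. □

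**Example.** Finite dimensional norms and uniformly convex norms are NUD. So is the norm of $l_1$. Indeed, given a unit vector $y$, choose $n$ with $\sum_{i\le n}|y_i|>1-\varepsilon/4$, and put $y^*(u)=\sum_{i\le n}u_i\operatorname{sgn}y_i$. The slice $\{u\in V:y^*(u)>1-\varepsilon/2\}$ lies within $\varepsilon/2$ of a compact set, so $\delta(\varepsilon)=\varepsilon/4$ works for $\varepsilon\leq 1$.

For examples of the opposite kind, consider chains $A_1,\dots,A_k$ of nonempty subsets of $2V$ in which each point of $A_j$ is the weak limit of a $1$-separated sequence in $A_{j+1}$. Suppose there is an equivalent NUD norm, and let $s_j$ be its supremum on $A_j$. For $j\ge2$, the numbers $s_j$ lie between two positive constants independent of the chain. Lemma 3.5(a) then gives $s_j\le(1-\delta)s_{j+1}$ with $\delta>0$ independent of the chain. So the lengths of chains are bounded. But there are arbitrarily long chains in the following spaces:

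(i) $c_0$, where each $A_j$ is the set of finitely supported vectors of $V$;

(ii) $L_1[0,1]$, where each $A_j$ is the set of dyadic step probability densities $y$ (use $y(1+r_n)$, with $r_n$ the Rademacher functions);

(iii) the reflexive space $(\sum_{k\ge2}l_k)_{l_2}$, where $A_j$ is the set of sums of $j$ distinct basis vectors of $l_k$ (compare [6]).

The conclusion of Lemma 3.5(a) passes to subspaces. So no space containing an isomorphic copy of one of these three has an equivalent NUD norm.

The definition of NUD only forces a measure with barycenter near $y$ to put some of its mass near a finite set. We need almost all of the mass to be there.

**Theorem 3.6.** *Let the norm of $Y$ be NUD, and let $R,\varepsilon>0$. There is $\eta>0$ such that each $y\in RV$ admits a finite set $F$ with $\mu(F+\varepsilon V)\ge1-\varepsilon$ for all measures $\mu$ on $RV$ satisfying*

$$\|b(\mu)-y\|\le\eta\qquad\text{and}\qquad J(\|\cdot\|^2,\mu)\le\eta .$$

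*Proof.* By scaling and decreasing $\varepsilon$, we may assume $R=1$ and $\varepsilon<1$.

We first treat unit vectors $y$, for which the gap condition is not needed. Put

$$\delta=\delta(\varepsilon),\qquad \varepsilon'=\varepsilon\delta/8,\qquad \beta(\varepsilon)=\min\{\varepsilon',\delta(\varepsilon')/2\}.$$

Let $F'=F(y,\varepsilon')$, and let $G$ be the finite set of points $y\pm(u-y)/\varepsilon$ with $u\in F'$. From each ball of radius $\delta/2$ that is centered in $G$ and meets the unit sphere, choose a unit vector. Call these vectors $y_1,\dots,y_m$, and put $F=\bigcup_iF(y_i,\varepsilon)$.

Let $\mu$ be a measure on $V$ whose barycenter $b$ is within $\beta(\varepsilon)$ of $y$. Suppose that $E=V\setminus(F+\varepsilon V)$ has $\mu(E)\ge\varepsilon$, and let $b_E$ be the barycenter of $\mu$ conditioned on $E$. The two points $b\pm\mu(E)(b_E-b)$ are

$$(1-\mu(E))b+\mu(E)b_E\qquad\text{and}\qquad \mu(E)b+\int_{V\setminus E}u\,d\mu ,$$

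so they lie in $V$. Hence so do $b\pm\varepsilon(b_E-b)$. Their midpoint is at distance less than $\delta(\varepsilon')$ from $y$, so one of them is in $F'+\varepsilon'V$. It follows that $b_E$ is within $\varepsilon'+2\varepsilon'/\varepsilon\le3\delta/8$ of a point of $G$.

Also $1-\|b\|\ge\mu(E)(1-\|b_E\|)$, so $b_E$ is within $\delta/8$ of the unit sphere. Therefore $\|b_E-y_i\|\le7\delta/8$ for some $i$. But $b_E\in\operatorname{conv}(V\setminus(F(y_i,\varepsilon)+\varepsilon V))$, a contradiction. So $\mu(F+\varepsilon V)\ge1-\varepsilon$.

Now let $y\in V$ be arbitrary, and choose $\eta\le1$ with $6\sqrt\eta/\varepsilon\le\beta(\varepsilon/2)$. Note that $\beta(\varepsilon/2)\le\varepsilon/2$. For $\mu$ as in the statement, (2.1) gives

$$\int\big|\,\|u\|-\|y\|\,\big|\,d\mu\le2\sqrt\eta .$$

So the integrand is at most $\varepsilon/2$ outside a set of measure at most $\varepsilon/2$. If $\|y\|\le\varepsilon/2$, then $F=\{0\}$ works. Otherwise put $\Phi(u)=u/\max\{\|u\|,\|y\|\}\in V$, so that

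$$\big\|u-\|y\|\Phi(u)\big\|\le\big|\,\|u\|-\|y\|\,\big| .$$

The image of $\mu$ under $\Phi$ has barycenter within $6\sqrt\eta/\varepsilon$ of $y/\|y\|$. By the first part it gives mass at least $1-\varepsilon/2$ to $F_0+(\varepsilon/2)V$, where the finite set $F_0$ does not depend on $\mu$. Take $F=\|y\|F_0$. □

To measure the failure of this conclusion, let $Y\ne\{0\}$ and fix a sequence $\langle z_m\rangle$ of distinct points that is dense in $V$. The seminorms

$$q_n(u)=d(u,\operatorname{span}\{z_1,\dots,z_n\})$$

are $1$-Lipschitz and decrease to $0$ uniformly on compact sets. Let $\mathscr H$ be the set of Lipschitz convex functions $H:V\to[0,\infty)$. For $H\in\mathscr H$, $\eta>0$ and $y\in V$, let $\mathscr M(H,\eta,y)$ be the set of measures $\mu$ on $V$ with $\|b(\mu)-y\|<\eta$ and $J(H,\mu)<\eta$. Define

$$\Lambda(H,\eta)=\sup_{y\in V}\ \inf_n\ \sup_{\mu\in\mathscr M(H,\eta,y)}\int q_n\,d\mu,\qquad \Lambda_Y=\inf_{H\in\mathscr H,\ \eta>0}\Lambda(H,\eta).$$

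**Theorem 3.7.** *If $\Lambda_Y=0$, then $Y$ has an equivalent NUD norm.*

*Proof.* Choose $H_k$ and $\eta_k$ with $\Lambda(H_k,\eta_k)<1/k$. Extend $H_k$ to a Lipschitz convex function on $Y$, and put $G_k(u)=H_k(u)+H_k(-u)+\|u\|$. Then $G_k$ is even, Lipschitz and coercive, and $J(H_k,\mu)\le J(G_k,\mu)$. For rational $t>G_k(0)$, the gauge of $\{G_k\le t\}$ is an equivalent norm. List all these gauges, for all $k$, as $p_1,p_2,\dots$, and define

$$|u|^2=\|u\|^2+\sum_jc_jp_j(u)^2 ,$$

where the $c_j>0$ are so small that $|u|\le2\|u\|$. Let $V'\subset V$ be the new unit ball.

Suppose that $|\cdot|$ is not NUD. Then there are $\varepsilon\in(0,1)$ and vectors $y_i$ with $|y_i|=1$ such that, for every finite $F$, some measure on $V'\setminus(F+\varepsilon V')$ satisfies $|b(\mu)-y_i|<1/i$. Take for $F$ an $\varepsilon/2$-net, in the new norm, of $2V'\cap\operatorname{span}\{z_1,\dots,z_n\}$. We obtain measures $\mu_{i,n}$ on $V'$ with

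$$|b(\mu_{i,n})-y_i|<1/i,\qquad \int q_n\,d\mu_{i,n}\ge\varepsilon/4,\qquad J(|\cdot|^2,\mu_{i,n})\le2/i .$$

Fix $k>4/\varepsilon$, and let $K$ be a Lipschitz constant for $G_k$. Choose a finite set of rationals greater than $G_k(0)$ such that, for each $b\in V$, one of them satisfies $G_k(b)<t\le G_k(b)+\eta_k/2$. Let $c$ be the least of the coefficients $c_j$ of the corresponding gauges.

For $b=b(\mu_{i,n})$, take such a $t$ and its gauge $p$. Then $p(b)\le1$. For $u\in V$, the point $u/\max\{1,p(u)\}$ lies in $\{G_k\le t\}$ and is within $|p(u)-p(b)|$ of $u$. Hence $G_k(u)\le t+K|p(u)-p(b)|$. Integrating and using (2.1), we get

$$J(G_k,\mu_{i,n})\le\eta_k/2+K\sqrt{2/(ic)} .$$

So for large $i$ we have $\mu_{i,n}\in\mathscr M(H_k,\eta_k,y_i)$ for every $n$. Then $\Lambda(H_k,\eta_k)\ge\varepsilon/4>1/k$, a contradiction. □

When $\Lambda_Y>0$, measures that nearly realize this value lose almost all of their mass from any fixed finite set.

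**Lemma 3.8.** *Suppose $\Lambda_Y>0$, and let $0<\tau<1$. There are $H_0\in\mathscr H$ and $\eta_0>0$ with the following property. If $y\in V$, and if $\nu_n\in\mathscr M(H_0,\eta_0,y)$ and $\int q_n\,d\nu_n\ge\Lambda_Y-\eta_0$ for all $n$, then $\limsup_n\nu_n(F)\le\tau$ for every finite $F\subset V$.*

*Proof.* Choose $H_0$ and $\eta_1$ with $\Lambda(H_0,\eta_1)<\Lambda_Y/(1-\tau)$. Then choose $\eta_0\le\Lambda_Y/2$ with

$$4\eta_0/\Lambda_Y<\eta_1,\qquad \Lambda(H_0,\eta_1)<(\Lambda_Y-\eta_0)/(1-\tau).$$

Suppose the conclusion fails for $F$. Restrict $n$ to an infinite set along which $\nu_n(\{u\})$ converges for each $u\in F$ and $\nu_n(F)\to s>\tau$. Since $q_n\to0$ on $F$ and $q_n\le1$ on $V$, we have $1-s\ge\Lambda_Y/2$.

Let $\nu_n'$ be $\nu_n$ conditioned on $V\setminus F$. Then

$$b(\nu_n')=\frac{b(\nu_n)-\int_Fu\,d\nu_n}{1-\nu_n(F)},\qquad J(H_0,\nu_n')\le\frac{J(H_0,\nu_n)}{1-\nu_n(F)},$$

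the inequality being a consequence of convexity. Hence

$$\limsup_{n,m}\|b(\nu_n')-b(\nu_m')\|\le4\eta_0/\Lambda_Y,\qquad \limsup_nJ(H_0,\nu_n')\le2\eta_0/\Lambda_Y.$$

So for a fixed large $m$ and all large $n$, we have $\nu_n'\in\mathscr M(H_0,\eta_1,b(\nu_m'))$. Moreover,

$$\liminf_n\int q_n\,d\nu_n'\ge(\Lambda_Y-\eta_0)/(1-s).$$

As the $q_n$ decrease, $\Lambda(H_0,\eta_1)\ge(\Lambda_Y-\eta_0)/(1-\tau)$. This contradicts the choice of $\eta_0$. □

## 4. Well-posedness for every right-hand side

For $R,\varepsilon>0$, let $\mathscr G(R,\varepsilon)$ be the set of $f\in\Gamma_0(X)$ for which there are $\eta>0$ and a countable set $Q\subset X$ with the following property: for each $y\in RV$, finitely many closed balls of radius $\varepsilon$ centered in $Q$ cover $S_f(y,\eta)$. The essential point is that $\eta$ does not depend on $y$. Because of this, Lemma 3.2 shows that $\mathscr G(R,\varepsilon)$ is open, and that the same $Q$ serves throughout a neighborhood of $f$.

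**Lemma 4.1.** *If the norm of $Y$ is NUD, then $\mathscr G(R,\varepsilon)$ is dense in $\Gamma_0(X)$. Moreover, each even function in $\Gamma_0(X)$ is a limit of even members of $\mathscr G(R,\varepsilon)$.*

*Proof.* It suffices to approximate functions $f=f_1+\gamma\|T\cdot\|^2$ with $f_1\in\Gamma_0(X)$ and $\gamma>0$. For these, $v_f=v_{f_1}+\gamma\|\cdot\|^2$, so

$$J(v_f,\mu)\ge\gamma J(\|\cdot\|^2,\mu). \tag{4.1}$$

Fix $\delta>0$, a dense sequence $\langle y_m\rangle$ in $RV$, and points $x_m\in S_f(y_m,\delta/2)$. By Lemma 3.2 there is $\rho>0$ such that $S_f(y,\delta)$ has a point within $\varepsilon/4$ of $x_m$ whenever $y\in RV$ and $\|y-y_m\|<\rho$. For $y\in RV$, let $m(y)$ be the *least* such index, and choose $a(y)\in S_f(y,\delta)$ within $\varepsilon/4$ of $x_{m(y)}$. (This is the usual device for constructing point-finite uniform covers of a separable space; compare [14].) Let $A=\{a(y):y\in RV\}$. If $f$ is even, replace $A$ by $A\cup(-A)$. In either case $A$ is bounded, $T(A)=RV$, and $f-\delta\le v_f\circ T$ on $A$.

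A subset of $RV$ of diameter at most $\rho/2$ lies in the open ball of radius $\rho$ about some $y_k$, so $m(y)\le k$ on it. Thus for each finite $F\subset Y$ there is $k$ such that

$$\{a\in A:Ta\in F+(\rho/4)V\}\subset\{\pm x_1,\dots,\pm x_k\}+(\varepsilon/4)U. \tag{4.2}$$

Let $\varphi$ be given by Lemma 3.4 for $D=RV$, $H=v_f$ and $A$. For $0<t<1$, put

$$g=\max\{f-\delta,\ (1-t)\,v_f\circ T+t\varphi\}.$$

Then $g\in\Gamma_0(X)$, and $g$ is even if $f$ is. Since $v_f\circ T\le f$, we have

$$f-\delta\le g\le f+t|\varphi-v_f\circ T|.$$

So $g$ lies in any prescribed neighborhood of $f$, provided first $\delta$ and then $t$ are small. On $A$, the second term in the maximum equals $v_f\circ T$ and is at least as large as the first. Hence Lemma 3.4 applies to $g$, with $w=(1-t)v_f$.

Choose $\varepsilon_1\in(0,\rho/4]$ with $\varepsilon_1\sup_{a\in A}\|a\|\le\varepsilon/4$. Let $\eta_1$ be given by Theorem 3.6 for $R$ and $\varepsilon_1$, and put $\zeta=\min\{\varepsilon/4,\eta_1/L,\gamma\eta_1\}$. Fix $y\in RV$, take the finite set $F$ that the theorem assigns to $y$, and take $k$ as in (4.2).

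For $x\in S_g(y,t\zeta/2)$, let $\lambda$ be the measure from Lemma 3.4, and let $\mu$ be its image under $T$. Then $\|b(\mu)-y\|\le\eta_1$, and $J(\|\cdot\|^2,\mu)\le\eta_1$ by (4.1). So $\lambda$ gives mass at least $1-\varepsilon_1$ to the left side of (4.2). Therefore $b(\lambda)$ is within $\varepsilon/2$, and $x$ is within $3\varepsilon/4$, of the compact set $\operatorname{conv}\{\pm x_1,\dots,\pm x_k\}$. Thus $g\in\mathscr G(R,\varepsilon)$, with $\eta=t\zeta/2$ and $Q$ the rational span of the $x_m$. □

**Theorem 4.2.** *Suppose that $N$ is reflexive, or that $Y$ has an equivalent NUD norm. Then for most $f\in\Gamma(X)$, the program $P(f,y)$ is well-posed for every $y\in Y$.*

*Proof.* Suppose first that $N$ is reflexive. Since $X/N$ is separable, $X$ is generated by $U\cap N$ together with a sequence converging to $0$. By (K3), it has an equivalent LUR norm $p$. Let $f$ be as in Lemma 3.3 with $q=p^2$. By weak compactness, $P(f,y)$ has a solution $x$. A minimizing sequence $\langle x_n\rangle$ is bounded and satisfies $J(f;x_n,x)\to0$, so it converges to $x$.

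In the second case we may assume that the given norm of $Y$ is NUD. By Lemma 4.1, most $f$ lie in $\bigcap_k\mathscr G(k,1/k)$. For such $f$, every minimizing sequence of every $P(f,y)$ is totally bounded, and so has a subsequence converging to a solution. It remains to obtain uniqueness.

Fix $k$, and let $W$ be an open subset of $\mathscr G(k,1/k)$ on which one countable set $Q$ serves. For each pair of distinct points $a,a'\in Q$, choose a norm one functional $x^*$ with $x^*(a-a')=\|a-a'\|$. Apply Lemma 3.3 to the squares of these countably many functionals. Two solutions $x,x'$ of the same program satisfy $J(f;x,x')=0$. So for most $f\in W$, all these functionals agree on any two such solutions. If $y\in kV$, choose $a,a'\in Q$ within $1/k$ of $x,x'$. Then $\|a-a'\|\le2/k$, and so $\|x-x'\|\le4/k$.

A maximal disjoint family of such sets $W$ has dense union. Hence for most $f\in\Gamma_0(X)$, all the sets $S_f(y,0)$ with $y\in kV$ have diameter at most $4/k$. Intersecting over $k$ completes the proof. □

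We prove the converse in a form that will also apply to norms. Let $\Pi$ be a metric space, and let $\pi\mapsto f_\pi$ be a continuous map from $\Pi$ to $\Gamma_0(X)$. Write $S_\pi$ for $S_{f_\pi}$. Call this family *admissible* if for each $\pi\in\Pi$, each neighborhood $W$ of $\pi$, and each $R>0$, there is $\delta>0$ with the following property:

**(A)** For each $y_0\in RV$ and each conical $\varphi\ge0$, there are $\pi'\in W$, $t>0$ and a continuous $w:Y\to R$ such that $f_{\pi'}\ge w\circ T+t\varphi$, with equality on $S_\pi(y_0,\delta)+\delta U$.

**Lemma 4.3.** *The space $\Gamma_0(X)$, indexed by itself, is an admissible family.*

*Proof.* Let $f$, $W$ and $R$ be given. Let $k$ be a Lipschitz constant both for $v_f$ on $(R+1)V$ and for $f$ on $\bigcup_{y\in RV}S_f(y,1)+U$. Put $c=1+k+kL$. Choose $\delta\le1$ and $R'$ so that $W$ contains all $g\in\Gamma_0(X)$ with $|g-f|\le c\delta$ on $R'U$.

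Given $y_0\in RV$, let $w$ be a continuous affine minorant of $v_f$ with $w(y_0)=v_f(y_0)$. It is $k$-Lipschitz. We have $w\circ T\le f$ everywhere, and $f-c\delta\le w\circ T$ on $S_f(y_0,\delta)+\delta U$. So

$$g=\max\{f-c\delta,\ w\circ T+t\varphi\}$$

satisfies the inequality and the equality in (A). Since $f-c\delta\le g\le f+t\varphi$, it belongs to $W$ for small $t$. □

Let $C_1\supset C_2\supset\cdots$ be nonempty bounded convex subsets of $X$. Say that a set is *$\sigma$-spread* if it meets $C_j+\sigma U$ for every $j$. The next lemma is one move of a Banach–Mazur game. Its first conclusion drives all solutions toward $C_k$, and its second allows the move to be repeated.

**Lemma 4.4.** *Suppose $\Lambda_Y>0$ and the family $\langle f_\pi\rangle$ is admissible. Let $W$ be open, let $\pi\in W$ and $R>0$, and let $\delta$ be as in* (A). *Let $\Omega\subset RV$ be open in $Y$, and suppose that $S_\pi(y_0,\delta)$ is $\sigma$-spread for some $y_0\in\Omega$.*

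*Then for each $\sigma'>\sigma$ and each positive integer $k$, there are a nonempty open set $W'\subset W$ and an open ball $\Omega'$, of diameter less than $1/k$ and with closure in $\Omega$, such that every $g\in\{f_\omega:\omega\in W'\}$ satisfies*

(i) *$S_g(y,0)\subset C_k+\sigma'U$ for all $y\in\Omega'$;*

(ii) *for each $\delta'>0$ there is $y\in\Omega'$ such that $S_g(y,\delta')$ is $\sigma'$-spread.*

*Proof.* Put $\gamma=(\sigma'-\sigma)/4$, and choose $\tau\in(0,1)$ with $2\tau\operatorname{diam}C_1\le\gamma$. Take $H_0$ and $\eta_0$ from Lemma 3.8, and let $K$ be a Lipschitz constant for $H_0$. Choose $\rho>0$ with

$$L\rho\le\min\{\delta,\gamma\},\qquad 4\rho<1/k,\qquad y_0+2\rho V\subset\Omega .$$

Then choose $\zeta\in(0,\gamma]$ so small that, with $\xi=L\zeta/\rho$,

$$\zeta+(1+2K)\xi<\eta_0/2. \tag{4.3}$$

For each $m$, take a point of $S_\pi(y_0,\delta)$ within $\sigma$ of some $c_m\in C_{m+k}$, and add to it a preimage of $\rho z_m$ of norm at most $L\rho$. The resulting points $a_m$ satisfy

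$$Ta_m=y_0+\rho z_m,\qquad a_m\in S_\pi(y_0,\delta)+\delta U,\qquad \|a_m-c_m\|\le\sigma+\gamma .$$

Let $\varphi\geq 0$ be given by Lemma 3.4 for $A=\{a_m:m\geq1\}$, $D=y_0+\rho V$ and $H(y_0+\rho u)=H_0(u)$. Take $\pi'$, $t$ and $w$ from (A). The second part of Lemma 3.4 then applies to $f_{\pi'}$.

By Lemma 3.2 and continuity of the family, there are an open set $W'$ with $\pi'\in W'\subset W$, and $r\in(0,\rho]$, such that

$$S_g(y',t\zeta/4)\subset S_{\pi'}(y,t\zeta/2)+L\|y-y'\|U \tag{4.4}$$

whenever $g=f_\omega$ with $\omega\in W'$, and $y,y'\in RV$ with $\|y-y'\|\le r$. Let $\Omega'$ be the open ball of radius $\rho+r$ about $y_0$, and fix such a function $g$.

(i) Each $y'\in\Omega'$ is within $r$ of some $y\in D$. By (4.4) and Lemma 3.4,

$$S_g(y',0)\subset\operatorname{conv}A+(Lr+\zeta)U\subset C_k+(\sigma+3\gamma)U .$$

(ii) Given $\delta'$, let $r'$ be the radius provided by Lemma 3.2 for $g$, $R$ and $\delta'$. Put

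$$\eta=\min\{1,\ t\zeta/4,\ \eta_0/2,\ \delta'/4,\ r'/\rho\}.$$

The function $H_1(u)=H_0(u)+v_g(y_0+\rho u)-\inf g$ belongs to $\mathscr H$, so $\Lambda(H_1,\eta)\ge\Lambda_Y$. Hence there are $u_0\in V$ and measures $\mu_n\in\mathscr M(H_1,\eta,u_0)$ with $\int q_n\,d\mu_n>\Lambda_Y-\eta$ for every $n$. Both $H_0$ and $v_g(y_0+\rho\,\cdot)$ have Jensen gap less than $\eta$ on $\mu_n$. We show that $y=y_0+\rho u_0$ has the required property.

For $u\in V$, choose $x(u)\in S_g(y_0+\rho u,\eta)$. By (4.4) and Lemma 3.4, there is a measure $\lambda_u$ on $A$ with $\|x(u)-b(\lambda_u)\|<\zeta$ and $J(H\circ T,\lambda_u)<\zeta$. Let $\tilde\lambda_u$ be its image under $a_m\mapsto z_m$. Then

$$\|b(\tilde\lambda_u)-u\|\le\xi,\qquad J(H_0,\tilde\lambda_u)<\zeta .$$

Put $\nu_n=\int\tilde\lambda_u\,d\mu_n(u)$. We have $\|b(\nu_n)-b(\mu_n)\|\le\xi$, so $\|b(\nu_n)-u_0\|<\xi+\eta$. Next,

$$\int H_0\,d\nu_n\le\int H_0\,d\mu_n+K\xi+\zeta\le H_0(b(\nu_n))+\eta+2K\xi+\zeta .$$

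Finally, since $q_n$ is convex and $1$-Lipschitz,

$$\int q_n\,d\nu_n\ge\int q_n(b(\tilde\lambda_u))\,d\mu_n(u)\ge\Lambda_Y-\eta-\xi .$$

By (4.3), Lemma 3.8 applies to $\langle\nu_n\rangle$.

Now fix $j$, and choose $n$ with $\nu_n(\{z_1,\dots,z_j\})\le2\tau$. The point $\bar x=\int x(u)\,d\mu_n(u)$ is within $\zeta$ of $\sum_m\nu_n(\{z_m\})a_m$, and hence within $\sigma+2\gamma$ of $\sum_m\nu_n(\{z_m\})c_m$. Replacing $c_1,\dots,c_j$ in this sum by a point of $C_j$ produces a point of $C_j$, and moves the sum by at most $2\tau\operatorname{diam}C_1$. Thus

$$\bar x\in C_j+(\sigma+3\gamma)U .$$

On the other hand, $T\bar x=y_0+\rho b(\mu_n)$ is within $\rho\eta$ of $y$, and

$$g(\bar x)\le\int v_g(y_0+\rho u)\,d\mu_n(u)+\eta\le v_g(T\bar x)+2\eta .$$

By Lemma 3.2 and the choice of $\eta$, the set $S_g(y,\delta')$ has a point within $L\rho\eta\le\gamma$ of $\bar x$. So it meets $C_j+\sigma'U$. Since $y$ does not depend on $j$, this proves (ii). □

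**Theorem 4.5.** *Suppose that $N$ is not reflexive and that $Y$ has no equivalent NUD norm. Let $\langle f_\pi\rangle_{\pi\in\Pi}$ be admissible. Then for most $\pi$, the set of $y$ for which $P(f_\pi,y)$ has no solution is dense in $Y$.*

*Proof.* By Theorem 3.7, $\Lambda_Y>0$. Since $Y$ is separable, it suffices to fix an open ball $\Omega_0\subset RV$ and to show that most $\pi$ admit an unsolvable right-hand side in $\Omega_0$. We describe a strategy for the second player in the Banach–Mazur game on $\Pi$.

Let $W_1$ be the first move, and take $y_0\in\Omega_0$. Property (A) with $\varphi=0$ gives $\pi_1\in W_1$, a point $x_0$ and a number $r>0$ such that

$$x_0+r(U\cap N)\subset S_{\pi_1}(y_0,0).$$

Take $\langle s_i\rangle$ in $U\cap N$ as in (K2), and put $C_j=x_0+r\operatorname{conv}\{s_i:i\ge j\}$. Each point of $C_1$ is at distance at least $r/2$ from some $C_j$. Hence

$$\bigcap_j\big(C_j+(r/5)U\big)=\varnothing. \tag{4.5}$$

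Fix $0=\sigma_0<\sigma_1<\cdots<r/5$. The set $S_{\pi_1}(y_0,\delta)$ is $\sigma_0$-spread for every $\delta>0$. Lemma 4.4, with $k=1$ and $\sigma'=\sigma_1$, gives the reply $W_1'$ and a ball $\Omega_1$.

At stage $k>1$, the first player chooses $W_k\subset W_{k-1}'$. Take $\pi_k\in W_k$, and take $\delta$ from (A) for $\pi_k$, $W_k$ and $R$. By conclusion (ii) of the preceding stage, $S_{\pi_k}(y,\delta)$ is $\sigma_{k-1}$-spread for some $y\in\Omega_{k-1}$. Lemma 4.4, with $\Omega=\Omega_{k-1}$ and $\sigma'=\sigma_k$, gives the reply $W_k'$ and a ball $\Omega_k$.

By completeness, the balls $\Omega_k$ have a common point $y\in\Omega_0$. If $\pi\in\bigcap W_k'$, conclusion (i) and (4.5) show that $S_\pi(y,0)=\varnothing$. Now apply (K4). □

Theorems 4.2 and 4.5, with Lemmas 3.1 and 4.3, give the main result.

**Theorem 4.6.** *Let $T$ be a continuous linear operator from a Banach space $X$ onto a separable Banach space $Y$, and equip $\Gamma(X)$ with the epi-distance topology.*

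(a) *If $\ker T$ is reflexive or $Y$ has an equivalent NUD norm, then for most $f\in\Gamma(X)$ the program $P(f,y)$ is well-posed for every $y\in Y$.*

(b) *In every other case, for most $f\in\Gamma(X)$ the program $P(f,y)$ has no solution for a dense set of $y\in Y$.*

In case (a), (3.1) shows that for most $f$ the solution map is a continuous right inverse of $T$.

**Example.** Consider the lacunary moment conditions

$$\int_{-\pi}^{\pi}x(s)\cos(2^ns)\,ds=y_n\qquad(n=1,2,\dots).$$

They define an operator from $C[-\pi,\pi]$ onto $l_2$, and an operator from $L_1[-\pi,\pi]$ onto $c_0$ [15, Chapter XII, §7]. Both kernels contain the odd functions, so neither is reflexive. For most convex objectives on $C[-\pi,\pi]$, every feasible moment problem is well-posed. For most convex objectives on $L_1[-\pi,\pi]$, a dense set of feasible moment problems has no optimal solution.

We now replace the equation $Tx=y$ by an arbitrary convex constraint or penalty.

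**Theorem 4.7.** *Let $T$ be a continuous linear operator from a Banach space $X$ onto a separable Banach space $Y$. The following are equivalent:*

(1) *for most $f\in\Gamma(X)$, the function $f+g\circ T$ is well-posed for every $g\in\Gamma(Y)$;*

(2) *the set of $f\in\Gamma(X)$ such that $f+g\circ T$ has a minimizer for every $g\in\Gamma(Y)$ is of second category;*

(3) *$X$ is reflexive, or $Y$ has an equivalent NUC norm.*

*Proof.* (1) ⇒ (2) is the Baire category theorem.

(2) ⇒ (3). The set in (2) contains some $f\in\Gamma_0(X)$. Fix $\alpha>\inf f$. Then $B=\{v_f\le\alpha\}$ is a closed bounded convex set with nonempty interior. Suppose $Y$ is not reflexive. By (K2), some $y^*$ does not attain its supremum $s$ on $B$. On the half-space $\{y^*\ge s\}$ we have $v_f>\alpha$. The infimum of $v_f$ there is $\alpha$, because $B$ comes arbitrarily close to the half-space and $v_f$ is Lipschitz on bounded sets. If $g$ is the indicator function of the half-space, then $f+g\circ T$ has no minimizer, a contradiction.

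So $Y$ is reflexive. Now take for $g$ the indicator functions of points. By Theorem 4.6, either $N$ is reflexive, and then so is $X$, or $Y$ has an equivalent NUD norm. Such a norm is NUC by Lemma 3.5.

(3) ⇒ (1). In both cases $Y$ is reflexive and Theorem 4.6(a) applies. Let $p$ be an equivalent LUR norm on $Y$. Most $f$ satisfy the conclusions of Theorem 4.6(a), of Lemma 3.1(b), and of Lemma 3.3 with $q=(p\circ T)^2$. Fix such an $f$, let $g\in\Gamma(Y)$, and put $h=f+g\circ T$.

Since $g$ has a continuous affine minorant, both $h$ and $v_f+g$ are coercive. So $v_f+g$ attains its minimum at some $y$, and the solution $x$ of $P(f,y)$ minimizes $h$. A minimizing sequence $\langle x_n\rangle$ for $h$ is bounded, and $J(f;x_n,x)\le J(h;x_n,x)\to0$. Hence $Tx_n\to y$. Also

$$f(x_n)-v_f(Tx_n)=h(x_n)-(v_f+g)(Tx_n)\le h(x_n)-\min h\to0 .$$

By (3.1), $x_n\to x$. □

There is a dual statement. Let $\Gamma^*(X^*)$ be the proper, weak\* lower semicontinuous, convex functions on $X^*$, with the epi-distance topology. As recalled in [1, §4], conjugation is a homeomorphism from $\Gamma(X)$ onto $\Gamma^*(X^*)$, and $f-x^*$ is well-posed exactly when $f^*$ is Fréchet differentiable at $x^*$. Theorem 4.6 of [1] gives generic differentiability at the origin. We can replace the origin by a subspace.

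**Corollary 4.8.** *Let $X$ be a nonreflexive Banach space, and let $E$ be a separable reflexive subspace of $X^*$. If $E^*$ has an equivalent NUC norm, then most functions in $\Gamma^*(X^*)$ are Fréchet differentiable at every point of $E$. Otherwise, most of them fail to be Fréchet differentiable at some point of $E$.*

*Proof.* Let $T:X\to Y=E^*$ be the evaluation map. Its adjoint is the inclusion of $E$ in $X^*$, so $T$ is onto. The first assertion is Theorem 4.7 with $g$ linear.

For the second, note that $Y$ is reflexive and $\ker T$ is not. By Lemma 3.5 and Theorem 4.6, most $f$ belong to $\Gamma_0(X)$ and have an unsolvable program $P(f,y)$. Let $x^*\in E=Y^*$ be a subgradient of $v_f$ at $y$. A minimizing sequence for $P(f,y)$ is then a minimizing sequence for $f-x^*$ that does not converge. □

By the renorming theorem of Knaust, Odell and Schlumprecht [10], the condition on $E$ says that its Szlenk index is at most $\omega$.

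## 5. Applications to metric projections

In [1, §5] the norm is fixed and the convex set is typical. Here we fix a closed subspace $N$ of a separable Banach space $X$ and let the norm be typical. Let $\mathscr N$ be the set of equivalent norms on $X$, with the metric of uniform convergence on $U$. It is open in the complete space of continuous seminorms, so it is a Baire space. It is also a topological subspace of $\Gamma_0(X)$.

Let $T:X\to Y=X/N$ be the quotient map. For $p\in\mathscr N$, finding a $p$-nearest point to $x$ in $N$ is the program $P(p,Tx)$, after a change of variable. So $N$ is *proximinal* exactly when all the programs $P(p,y)$ are solvable. It is *Chebyshev and approximatively compact* exactly when they are all well-posed.

**Lemma 5.1.** *If $Y$ has an equivalent NUD norm, then $N$ is proximinal for most $p\in\mathscr N$.*

*Proof.* Equip $Y$ with the NUD norm. Let $\mathscr O(\varepsilon)$ be the set of $p\in\mathscr N$ for which there is $\eta>0$ such that, for each unit vector $y$, finitely many balls of radius $\varepsilon$ cover $S_p(y,\eta)$. It is open by Lemma 3.2. For $p\in\bigcap_k\mathscr O(1/k)$, the minimizing sequences of these programs are totally bounded. By homogeneity, every $P(p,y)$ is then solvable. It remains to show that $\mathscr O(\varepsilon)$ is dense.

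Fix $p\in\mathscr N$. Choose $c\ge1$ such that $1/c\le v_{p'}(y)\le c$ for all unit vectors $y$ and all norms $p'$ with $p/2\le p'\le2p$. Given $\beta\in(0,1/2)$, Lemma 4.1 provides an even $g\in\mathscr G(c,\varepsilon/c)$ with $|g-p|\le\beta$ on $\{p\le2\}$. The gauge $p'$ of $\{g\le1\}$ satisfies

$$p/(1+\beta)\le p'\le p/(1-\beta).$$

Let $K$ be a Lipschitz constant for $g$, with respect to $p'$, on $\{p'\le2\}$.

Let $y$ be a unit vector and put $s=v_{p'}(y)$. Then $y/s\in cV$ and $v_{p'}(y/s)=1$. Since $g(x)<1$ implies $p'(x)<1$, we have $v_g(y/s)\ge1$. Also $g(x)\le1+K(p'(x)-1)$ when $1\le p'(x)\le2$. Hence for $\eta\le1/c$,

$$S_{p'}(y,\eta)=s\,S_{p'}(y/s,\eta/s)\subset s\,S_g(y/s,Kc\eta).$$

Taking $\eta$ small, independently of $y$, shows that $p'\in\mathscr O(\varepsilon)$. □

**Lemma 5.2.** *If $N$ is not reflexive and $Y$ has no equivalent NUD norm, then for most $p\in\mathscr N$ the subspace $N$ is not proximinal.*

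*Proof.* Choose $y^*\in Y^*$ and $e\in X$ with $y^*(Te)=1$. Put $Y_0=\ker y^*$ and $X_0=T^{-1}(Y_0)$. Then $T$ maps $X_0$ onto $Y_0$ with kernel $N$.

The space $Y_0$ has no equivalent NUD norm. Suppose it had one, and give $Y\cong Y_0\times R$ the corresponding box norm. Put $H(u,s)=\|u\|^2$. Given $\varepsilon>0$, Theorem 3.6 yields $\eta>0$ such that, for each $y\in V$, all measures in $\mathscr M(H,\eta,y)$ put mass at least $1-\varepsilon$ within $\varepsilon$ of one compact set $F\times[-1,1]$. So $\Lambda(H,\eta)\le2\varepsilon$. Thus $\Lambda_Y=0$, and Theorem 3.7 contradicts the hypothesis.

For $p\in\mathscr N$, define $f_p\in\Gamma_0(X_0)$ by $f_p(x)=p(e+x)$. This depends continuously on $p$. An unsolvable program for $f_p$ is a coset of $N$ with no element of least $p$-norm. By Theorem 4.5, applied to $T:X_0\to Y_0$, it suffices to show that the family $\langle f_p\rangle$ is admissible.

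First let $\varphi\ge0$ be conical on $X_0$, with constant $\kappa$, and choose $a\ge0$ with $\varphi+a\ge\kappa\|\cdot\|$. For $z\in X$, put

$$\hat\varphi(z)=\inf\{s(\varphi(u)+a)+s'(\varphi(u')+a)\},$$

the infimum being over all representations $z=s(e+u)-s'(e+u')$ with $s,s'\ge0$ and $u,u'\in X_0$. By convexity of $\varphi$, this is a seminorm. It is bounded on bounded subsets of $e+X_0$, and hence continuous. In a representation of $e+x$ with $x\in X_0$, we have $s=1+s'$ and $x-u=s'(u-u')$. So

$$\varphi(x)+a\le\varphi(u)+a+\kappa s'(\|u\|+\|u'\|)\le s(\varphi(u)+a)+s'(\varphi(u')+a).$$

Thus $\hat\varphi(e+x)=\varphi(x)+a$ for $x\in X_0$.

Now let $W$ be an open neighborhood of $p\in\mathscr N$. Put $c=1+2\sup_Up$ and $m=\inf_{e+X_0}p>0$. Choose $\delta\in(0,m/c)$ with $(1-c\delta/m)p\in W$, so small that every norm between $(1-c\delta/m)p$ and $(1+c\delta/m)p$ is also in $W$.

Given $y_0\in Y_0$, the Hahn–Banach theorem provides $\psi\in Y^*$ with $|\psi\circ T|\le p$ and $\psi(Te+y_0)=v_{f_p}(y_0)$. For $x\in S_{f_p}(y_0,\delta)+\delta(U\cap X_0)$,

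$$(1-c\delta/m)\,p(e+x)\le p(e+x)-c\delta\le|\psi(T(e+x))| .$$

For small $t>0$, the norm

$$p'=\max\{(1-c\delta/m)p,\ |\psi\circ T|+t\hat\varphi\}$$

belongs to $W$. It satisfies (A) with $w(y)=|\psi(Te+y)|+ta$. □

**Theorem 5.3.** *Let $N$ be a closed subspace of a separable Banach space $X$.*

(a) *If $N$ is reflexive or $X/N$ has an equivalent NUD norm, then $N$ is Chebyshev and approximatively compact for most equivalent norms on $X$.*

(b) *In every other case, $N$ fails to be proximinal for most equivalent norms on $X$.*

*Proof.* Part (b) is Lemma 5.2. In part (a), $N$ is proximinal for most norms, by weak compactness or by Lemma 5.1. Since $X$ has an equivalent LUR norm, most of its equivalent norms are LUR [4]. Let $p$ have both properties, and let $x$ solve $P(p,y)$. Every minimizing sequence satisfies $J(p^2;x_n,x)\to0$, and so converges to $x$. □

For example, the kernel of a surjection from $l_1$ onto $l_2$ is Chebyshev for most equivalent norms on $l_1$. The kernel of a surjection from $l_1$ onto the reflexive space $(\sum_{k\ge2}l_k)_{l_2}$ is, for most equivalent norms, not even proximinal.
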